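# The Chvátal rank of the clutter relaxation of the chordal graph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *chordal graph polytope* is the convex hull of the characteristic imsets of chordal graphs on $n$ nodes. Studený and Cussens conjectured that their *clutter inequalities*, together with one lower bound, describe it. The conjecture was later refuted. We determine how far this system is from being complete: it needs $\Theta(n2^n)$ rounds of Chvátal–Gomory cuts, although the dimension is only $2^n-n-1$. For an absolute constant $\alpha>0$ and large $n$, the lower bound holds for every finite integer system of valid inequalities, in the same variables, in which at most $2^{\alpha2^n}$ inequalities have a coefficient exceeding $2^{\alpha2^n}$ in absolute value. Among all such formulations, the clutter inequalities therefore have the least Chvátal rank up to a constant factor. For a pruned polytope of dimension $s$, we show that $O(ns)$ rounds suffice.

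*Keywords:* learning decomposable models, characteristic imset, chordal graph polytope, clutter inequalities, Chvátal rank

## 1. Introduction: measuring what is missing

In the integer linear programming approach to learning decomposable models, a chordal graph over a set $N$ of $n$ nodes is represented by the indicator vector of its complete sets, its *characteristic imset*. The usual scores are affine in this vector. Learning then amounts to optimization over the convex hull $D_N$ of these vectors.

Studený and Cussens [11] assigned an inequality to each clutter of subsets of $N$ containing a singleton. They proved that the non-trivial ones define facets of $D_N$. They also conjectured that only one further facet exists, and verified this for $n\le5$. With Kratochvíl, they later disproved the conjecture [12]. The counterexample does not tell us how much is missing, or whether a further class of inequalities would nearly repair the description.

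A standard measure of what is missing is the *Chvátal rank*, the number of rounds of rounding cuts needed to reach the integer hull. For polytopes in $[0,1]^s$, Eisenbrand and Schulz [4] bounded it by $O(s^2\log s)$, and Del Pia [3] recently improved this to $O(s^2)$. Rothvoß and Sanità [9] attained quadratic rank with a polytope built for the purpose from a random knapsack constraint. The classical lower bounds for combinatorial formulations [2] are at most linear in the dimension. For the clutter inequalities, the results above give a positive rank and an upper bound of $O(4^n)$. We know of no better earlier bounds.

We show that the rank is $\Theta(n2^n)$. The lower bound is a property of $D_N$ itself. It survives the addition of all valid inequalities with coefficients up to a doubly exponential threshold, together with doubly exponentially many arbitrary valid inequalities.

As in [9], we follow a ray leaving the polytope and show that each round shortens it only slightly. Here the integer hull is prescribed, so the main work is to find a suitable face inside it. Our faces store $\Theta(2^n)$ binary digits of prime numbers, and their vertices check $\Omega(n)$ digits at a time on average. The primes play the same role as in Chinese remainder codes [5].

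The upper bound follows the scaling and face induction of [4]. It is a version of the bound in [3] that takes the $\ell_1$-diameter into account, and we prove it in full. The ingredient specific to clutters is that this diameter is at most $4n$ after Möbius inversion.

The results are stated in § 3, and the lower bound is proved in §§ 5–7. Longer verifications are in the appendices.

## 2. Basic concepts

### 2.1. Notation

Put $\Upsilon:=\{S\subseteq N:|S|\ge2\}$ and write $S+t$ for $S\cup\{t\}$. The unit vector of a set $T\subseteq N$ is $\delta_T$. A *filter* is a class of subsets of $N$ closed under supersets.

Each $\mathsf c\in\mathbb R^\Upsilon$ is extended by $\mathsf c(S):=1$ for $|S|\le1$. Its *Möbius inversion* $\mathsf m$ is determined by
$$\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T)\qquad\text{for }S\subseteq N.$$
On the coordinates in $\Upsilon$, this is a unimodular linear transformation.

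An affine function $\sigma$ of $\mathsf c$ is *integral* if its coefficients and constant term are integers. Every affine $\sigma$ can be written as $\langle a,\mathsf m\rangle=\sum_{T\subseteq N}a(T)\mathsf m(T)$, and $a$ can be taken integer-valued if $\sigma$ is integral.

### 2.2. Chordal graphs and their polytope

The characteristic imset $\mathsf c_G$ of a chordal graph $G$ equals $1$ on the complete sets of $G$ and $0$ elsewhere. The polytope $D_N\subseteq\mathbb R^\Upsilon$ is the convex hull of these vectors. We call $\sigma$ *valid* if $\sigma\ge0$ on $D_N$.

We use the following standard fact (see [6, Chapter 4]). If $W$ is complete in a chordal graph $G$, the remaining nodes have an ordering $t_1,t_2,\dots$ in which the set $S_i$ of neighbours of $t_i$ in $W\cup\{t_1,\dots,t_{i-1}\}$ is complete. Conversely, every graph built in this way is chordal. A complete set either lies in $W$, or has a last node $t_i$ and lies in $S_i+t_i$. Hence
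$$\mathsf m_G=\delta_W+\sum_i(\delta_{S_i+t_i}-\delta_{S_i}).\tag{1}$$

### 2.3. The clutter relaxation

In terms of $\mathsf m$, the clutter inequalities of [11] are
$$\sum_{T\in\mathcal F}\mathsf m(T)\ge1\quad\text{for every filter }\mathcal F\text{ that contains a singleton but not }\emptyset.\tag{2}$$
The *clutter relaxation* $R_N\supseteq D_N$ is defined by (2) and $\mathsf c(N)\ge0$. In terms of $\mathsf c$, its coefficients have absolute value at most $2^n$.

Let $\mathcal K$ be a class of subsets of $N$ that is closed under subsets and contains all singletons. Imposing $\mathsf c(S)=0$ for $S\notin\mathcal K$ gives the *pruned* polytopes $D_N^{\mathcal K}$ and $R_N^{\mathcal K}$. A limit on the clique size is a special case.

### 2.4. Chvátal closure

The *closure* $Q'$ of a rational polyhedron $Q$ is obtained by imposing $\sigma\ge0$ for every integral $\sigma$ with $\sigma>-1$ throughout $Q$. We write $Q^{(\ell)}$ for the result of $\ell$ such rounds. The *Chvátal rank* is the least $\ell$ for which $Q^{(\ell)}$ is the convex hull of the integer points of $Q$.

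The closure is a rational polyhedron with the same integer points. It is monotone in $Q$ and commutes with unimodular transformations. For a face $F$ of $Q$, one has $F'=Q'\cap F$. See [10, Chapter 23].

## 3. Main results

**Theorem 1** (lower bound). *There is a constant $\alpha>0$ such that the following holds for all large $n$. Let $Q\subseteq\mathbb R^\Upsilon$ be given by finitely many integral inequalities valid for $D_N$. Assume that at most $2^{\alpha2^n}$ of them have a coefficient exceeding $2^{\alpha2^n}$ in absolute value. Then $Q^{(\ell)}\ne D_N$ for every $\ell\le\alpha n2^n$.*

**Theorem 2** (upper bound). *For every class $\mathcal K$ as in § 2.3, the polytope $D_N^{\mathcal K}$ is obtained from $R_N^{\mathcal K}$ in $O(ns)$ rounds, where $s=|\mathcal K\cap\Upsilon|$.*

Together with monotonicity of the closure, these give the following.

**Corollary 1** (rank of the clutter relaxation). *The Chvátal rank of $R_N$ is $\Theta(n2^n)$. The same is true of every $Q\subseteq R_N$ satisfying the assumptions of Theorem 1.*

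## 4. Two properties of the clutter relaxation

The next lemma is all that the upper bound needs from the clutter inequalities. An integer programming formulation by such inequalities is already discussed in [11].

**Lemma 1** (small norm and integrality). *Let $\mathsf c\in R_N$.*

*(i) One has $\mathsf c\in[0,1]^\Upsilon$ and $\sum_{T\ne\emptyset}|\mathsf m(T)|\le2n$.*

*(ii) If $\mathsf c(S)$ is an integer whenever $|S|=2$, then $\mathsf c=\mathsf c_G$ for a chordal graph $G$.*

*Proof.* Let $\mathcal F$ be a filter with $\emptyset\notin\mathcal F$, and let $\gamma\in N$. Apply (2) to $\mathcal F\cup\{T:\gamma\in T\}$ and subtract $\mathsf c(\{\gamma\})=1$. This gives
$$\sum_{T\in\mathcal F,\ \gamma\notin T}\mathsf m(T)\ge0.\tag{3}$$
In particular, $\mathsf c(S+\gamma)\le\mathsf c(S)$, and so $0\le\mathsf c\le1$.

Enumerate $N$ as $\gamma_1,\dots,\gamma_n$. Apply (3) with $\gamma=\gamma_j$ to the filter $\{T\in\mathcal F:\gamma_1,\dots,\gamma_{j-1}\in T\}$. Summing over $j$ and using $\mathsf m(N)\ge0$, we get $\sum_{T\in\mathcal F}\mathsf m(T)\ge0$.

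Now put $f(\emptyset)=0$ and $f(T)=2|T|-\operatorname{sgn}\mathsf m(T)$ for $T\neq\emptyset$. This function is non-decreasing, so it is a non-negative combination of indicators of filters not containing $\emptyset$. Therefore $\langle f,\mathsf m\rangle\ge0$. Since $\sum_T|T|\,\mathsf m(T)=n$, part (i) follows.

For (ii), let $G$ have as edges the pairs $S$ with $\mathsf c(S)=1$. By monotonicity, $\mathsf c$ vanishes on incomplete sets. Let $S$ be complete with $|S|\ge3$, and assume by induction that $\mathsf c=1$ on its proper subsets. Choose distinct $t,\gamma\in S$. For the filter generated by $\{t\}$ and $S\setminus\{t,\gamma\}$, inequality (3) reduces to $\mathsf c(S)-1\ge0$. Thus $\mathsf c$ is the indicator of the complete sets of $G$.

Finally, suppose that $C$ spans a chordless cycle of length at least four. For the filter of sets meeting $C$, inclusion–exclusion makes the left side of (2) equal to $|C|-|C|=0$, a contradiction. ∎

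**Remark.** Successively convexifying a polytope in the unit cube with respect to some coordinates gives the convex hull of its points that are zero-one in those coordinates [1]. By (ii), $\binom n2$ such lift-and-project steps turn $R_N$ into $D_N$. Rounding cuts thus need exponentially more rounds than lift-and-project cuts on this relaxation.

## 5. A family of faces

In §§ 5–7 and Appendices A–B, $n$ is sufficiently large. Put
$$r:=\lfloor(n-13)/15\rfloor,\qquad L:=2^{r-1},\qquad\Lambda:=2^{n^2}.$$
Note that $\log\Lambda=o(L)$.

### 5.1. Nodes and tests

Partition $N$ into the following parts:

- two nodes $o,o'$, and a node $e_0$ called the *global register*;
- sets $K=\{k_1,\dots,k_7\}$ and $Z=\{z_1,\dots,z_r\}$;
- a set $V$ of at least three nodes, one of which is called $v$;
- a set $A$ consisting of $r$ *blocks* of fourteen nodes each.

Put $N_0:=N\setminus\{o,o'\}$. Each block has its own five *registers* $x,p,q,u,w$ and nine *clients*. It has seven *tests*, which are formal equations between registers:

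| $\tau$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| test | $p=x$ | $q=p+x$ | $x=q$ | $x=q+u$ | $x=u$ | $x=w$ | $w=e_0$ |

The nine clients correspond to the nine terms on the right-hand sides. If test $\tau$ has left side $e$ and a term $e'$ on the right, the corresponding client $f$ has the *clause* $\Gamma(f):=\{e,e',k_\tau\}$. For test 7 of block $j$, we also put $z_j$ into the clause.

### 5.2. Cells and prices

We need a code $\mathcal C$ of subsets of $A$ in which each codeword has at least three elements, and distinct codewords differ in at least three elements. A *cell* is a pair $(X,j)$ such that $X\in\mathcal C$ is disjoint from block $j$. Let $g$ be the number of cells.

We use the familiar checksum construction [8]. Number the nodes of $A$ from $1$ to $14r$, and classify the subsets of size at least three by their sum modulo $28r+1$. Each class has minimum distance at least three. The classes have at least $r2^{14r-15}$ cells in total, so one of them, which we take as $\mathcal C$, has $g\ge2^{14r-20}$.

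Hamming balls of radius one around the codewords are disjoint, so $|\mathcal C|\le2^{14r}/(14r)$. Also $g\le r|\mathcal C|\le 2^{14r}$. Consequently,
$$H:=gL=\Theta(2^n),\qquad\kappa:=\frac{g}{3200\,|\mathcal C|}=\Theta(n),\qquad2\le\kappa\le n.\tag{4}$$

For $Y\subseteq Z$, define
$$\pi_p(Y)=\pi_q(Y):=Y\setminus\{z_1\},\qquad\pi_u(Y)=\pi_w(Y):=\emptyset,\qquad\pi_x(Y):=Y\setminus\{z_{\mu+1}\}.$$
Here $\mu$ is the least index occurring in $Y$, and $\pi_x$ fixes $\emptyset$ and $\{z_r\}$.

The reflected Gray code [7] lists all subsets of $Z$ as $Y_0=\emptyset,Y_1,\dots,Y_{2L-1}=\{z_r\}$ by alternately switching $z_1$ and $z_{\mu+1}$. Thus the fibres of $\pi_p$ are $\{Y_{2i-2},Y_{2i-1}\}$ for $1\le i\le L$. The fibres of $\pi_x$ are $\{Y_{2i-1},Y_{2i}\}$ for $0\le i\le L$, with out-of-range terms omitted.

An *assignment* $\mathbf P$ gives each cell a prime $P\in(2^L,2^{L+1})$. Let $1,b_1,\dots,b_L$ be the binary digits of $P$. Put $\xi_0:=1$ and $\xi_i:=2\xi_{i-1}+b_i$, so that $\xi_L=P$. For a cell $(X,j)$ with prime $P$, the registers of block $j$ have these *prices* at $(X,Y)$:

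- $x$ has price $\xi_i/P$ for $Y\in\{Y_{2i-1},Y_{2i}\}$;
- $p$ and $q$ have prices $\xi_{i-1}/P$ and $2\xi_{i-1}/P$ for $Y\in\{Y_{2i-2},Y_{2i-1}\}$;
- $u$ has price $1/P$ and $w$ has price $1$ for every $Y$.

The global register and the registers of blocks meeting $X$ have price $1$. For fixed $X$, the price of a register $e\in A$ depends only on $\pi_e(Y)$.

A test is *balanced* at $(X,Y)$ if the prices satisfy its equation. In each cell $(X,j)$, the following tests are balanced:
$$\begin{gathered}\text{tests 1 and 2 at }Y_{2i-2},\quad\text{test }3+b_i\text{ at }Y_{2i-1}\qquad(1\le i\le L),\\ \text{test 5 at }Y_0,\quad\text{test 6 at }Y_{2L-1},\quad\text{test 7 at }Z\setminus\{z_j\}.\end{gathered}\tag{5}$$

**Example 1** (prices in one cell). For illustration, take $r=3$, $L=4$ and $P=19$, whose binary expansion is $10011$. The table shows $19$ times the prices, with subsets of $Z$ written by their indices.

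| $Y$ | $\emptyset$ | 1 | 12 | 2 | 23 | 123 | 13 | 3 |
|---|---|---|---|---|---|---|---|---|
| $x$ | 1 | 2 | 2 | 4 | 4 | 9 | 9 | 19 |
| $p$ | 1 | 1 | 2 | 2 | 4 | 4 | 9 | 9 |
| $q$ | 2 | 2 | 4 | 4 | 8 | 8 | 18 | 18 |

Read from left to right, the equations in (5) force $e_0=w=19u$.

### 5.3. Steps and plans

A *step* is a pair $(S,t)$ from the list below. It joins a new node $t$ to its *base* $S$, and its *top* is $S+t$.

**(a)** $(\emptyset,t)$ for $t\in Z\cup K$, of cost $0$.

**(b)** $(\emptyset,e_0)$ and $(V,e_0)$, of costs $0$ and $1$.

**(c)** $(X\cup Y,e)$ and $(X\cup Y\cup V,e)$, where $X\in\mathcal C$, $e\in A\setminus X$ is a register, and $Y$ is in the range of $\pi_e$. The first step costs $-B\rho(X,Y)$, where
$$\rho(X,Y):=|X|+\sum_{z_i\in Y}2^{-i},\qquad B:=2^r(n+1).$$
The second costs this amount plus the price of $e$ at $(X,Y)$.

**(d)** $(\{t,v\},f)$ for a client $f$ and $t\in\Gamma(f)$, of cost $0$.

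The list of steps is the same for all assignments $\mathbf P$. Only the costs change.

**Definition 1** (plan). A *plan from* $W\subseteq N_0$ starts with the complete graph on $W$ and adds each node of $N_0\setminus W$ by one step whose base is complete at that moment. It is *optimal* if its total cost is least among the plans from $W$. The *graph of the plan* is obtained by further joining $o$ to all of $N_0$ and $o'$ to $W$. Graphs of optimal plans, for any $W$, are called *tight*.

The graph of a plan is chordal. By (1), its Möbius inversion is
$$\delta_{W+o}+\delta_{W+o'}-\delta_W+\sum_{(S,t)\text{ in the plan}}(\delta_{S+t+o}-\delta_{S+o}).\tag{6}$$
Let $\mathsf d\in\mathbb R^\Upsilon$ be the direction that changes $\mathsf m$ by
$$\delta_{V+e_0+o}-\delta_{V+o}-\delta_{\{e_0,o\}}+\delta_{\{o\}}.$$
Explicitly, $\mathsf d(S)=1$ if $e_0\in S\subseteq V+e_0+o$ and $S\cap V\ne\emptyset$, and $\mathsf d(S)=0$ otherwise.

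**Lemma 2** (an outward direction). *If $\mathsf y$ is a convex combination of imsets of tight graphs, then $\mathsf y-\varepsilon\mathsf d\notin D_N$ for every $\varepsilon>0$.*

For $X\in\mathcal C$, $Y\subseteq Z$ and $1\le\tau\le7$, put
$$W(X,Y,\tau):=V\cup X\cup Y\cup(K\setminus\{k_\tau\}),\quad\text{with }e_0\text{ added if }\tau\le6.$$

**Lemma 3** (optimal plans). *Let $W=W(X,Y,\tau)$. Among the sets $O$ of registers outside $W$ such that $O\cup W$ meets the clause of every client outside $W$, choose one of least total price at $(X,Y)$. Then every plan that adds the nodes outside $W$ as follows is optimal.*

1. *The nodes of $Z\cup K$ use the base $\emptyset$.*
2. *Each register $e$ uses the base $X\cup\pi_e(Y)$, or $\emptyset$ if $e=e_0$, with $V$ added exactly when $e\in O$.*
3. *Each client $f$ uses a base $\{t,v\}$ with $t\in\Gamma(f)\cap(O\cup W)$.*

Both lemmas are proved in Appendix A.

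### 5.4. Switches and the central point

Let $\tau\le6$. The set $W(X,Y,\tau)$ meets the clauses of all tests other than $\tau$, and $O$ can be chosen separately in each block.

If $(X,j)$ is a cell whose test $\tau$ is balanced at $(X,Y)$, then block $j$ has two optimal choices. In the first, $O$ contains the left register, and the clients of the test use it. In the second, $O$ contains the right registers, and each client of the test uses its own. In both, the other clients of the block use their nodes in $K$. We call the passage between these choices a *switch*.

Fix optimal choices in the remaining blocks. By (6), the switches act independently and additively on the imset. The resulting tight imsets are therefore the vertices of an affine cube, which we call the *cube of* $(X,Y,\tau)$.

There is also a switch for test 7 of each cell $(X,j)$. Indeed, $W(X,Z\setminus\{z_j\},7)$ meets every clause except that of test 7 in block $j$. Both $O=\{w\}$ and $O=\{e_0\}$ are then optimal.

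**Definition 2** (central point). Let $\mathsf y'$ be the average of the imsets of all tight graphs. Let $\mathsf y''$ be the average of the centres of the $8L|\mathcal C|$ cubes with $\tau\le4$. Put $\mathsf y_{\mathbf P}:=(\mathsf y'+\mathsf y'')/2$.

Every tight graph has weight at least $1/\Lambda$ in this convex combination.

## 6. Valid inequalities near the central point

The *slope* of an affine function $\sigma$ is $\zeta:=\sigma(\mathsf d)-\sigma(0)$. Thus
$$\sigma(\mathsf y_{\mathbf P}-\varepsilon\mathsf d)=\sigma(\mathsf y_{\mathbf P})-\varepsilon\zeta.$$
The next lemma says that a valid inequality with little slack at $\mathsf y_{\mathbf P}$ must nearly reproduce the computation of Example 1 in every cell.

**Lemma 4** (decomposition of the slope). *Let $\sigma$ be valid, with slope $\zeta$ and $\lambda:=\sigma(\mathsf y_{\mathbf P})$. For each cell, with prime $P$, there are numbers $U,\beta_1,\beta_2,\eta_1,\dots,\eta_L$ such that*
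$$\zeta=PU+2^L\beta_1+\beta_2+\sum_{i=1}^L2^{L-i}\eta_i,\tag{7}$$
*and the following hold.*

*(i) Each of $|\beta_1|,|\beta_2|,|\eta_i|$ is at most $13\Lambda\lambda$.*

*(ii) The sum of $\sum_i|\eta_i|$ over all cells is at most $32L|\mathcal C|\lambda$.*

*(iii) $U$ depends on $\sigma$ and the cell, but not on $\mathbf P$. If $\sigma$ is integral, all these numbers are integers.*

*Proof.* Fix a representation $\sigma=\langle a,\mathsf m\rangle$, integer-valued if $\sigma$ is integral. Put $a[S,t]:=a(S+t+o)-a(S+o)$ and $E:=\Lambda\lambda$. On tight graphs, $\sigma$ takes values in $[0,E]$.

For a client $f$, each of its steps is an optimal plan from $N_0\setminus\{f\}$. By (6), the numbers $a[\{t,v\},f]$ for $t\in\Gamma(f)$ differ by at most $E$.

Fix a cell $(X,j)$. For test $\tau$ of block $j$, with left side $e$, define
$$\theta_\tau:=\sum_{e'}\big(a[\{e,v\},f_{e'}]-a[\{e',v\},f_{e'}]\big),$$
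where $e'$ runs over the terms on the right and $f_{e'}$ is the corresponding client. Then $|\theta_\tau|\le2E$.

Define the *reading* of a register $e$ of block $j$ at $Y$ as $a[S\cup V,e]-a[S,e]$, where $S=X\cup\pi_e(Y)$. The same expression for $e_0$, with $S=\emptyset$, equals $\zeta$. Readings are constant on the fibres of $\pi_e$. We denote them by $x_0,\dots,x_L$, by $p_i,q_i$ for $1\le i\le L$, and by $u,w$, following the indexing of the fibres in § 5.2.

By (6), the difference of $\sigma$ across a switch is
$$(\text{left reading})-(\text{sum of right readings})+\theta_\tau.$$
Its absolute value is at most $E$. For the first line of (5), these differences are
$$p_i-x_{i-1}+\theta_1,\qquad q_i-p_i-x_{i-1}+\theta_2,\qquad x_i-q_i-b_iu+\theta_{3+b_i}.\tag{8}$$
Let $\eta_i$ be their sum, so that $|\eta_i|\le3E$. With $\theta:=\theta_1+\theta_2+\theta_3$ and $U:=u+\theta_3-\theta_4$, we have
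$$x_i-\theta=2(x_{i-1}-\theta)+b_iU+\eta_i.$$
Iterating gives (7) with $\beta_1:=x_0-\theta-U$ and $\beta_2:=\zeta-x_L+\theta$.

The switches of tests 5, 6 and 7 give $|x_0-u|\le3E$ and $|\zeta-x_L|\le6E$. Since $|\theta|\le6E$ and $|U-u|\le4E$, part (i) follows. Part (iii) is clear from the definitions.

For (ii), note that $\sigma\ge0$ at every vertex of a cube. Its value at the centre is therefore at least half the sum of the absolute differences across the switches of that cube. The differences (8), over all cells and all $i$, belong to distinct switches of cubes with $\tau\le4$. Hence
$$\lambda\ge\frac12\,\sigma(\mathsf y'')\ge\frac12\cdot\frac1{8L|\mathcal C|}\cdot\frac12\sum_{\text{cells}}\sum_i|\eta_i|.\qquad∎$$

We now choose the primes so that (7) cannot have small errors in most cells. Let $\Omega$ be the set of numbers $2^L\beta_1+\beta_2+\sum_i2^{L-i}\eta_i$ with integer parameters satisfying
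$$|\beta_1|,|\beta_2|\le13n\Lambda,\qquad\sum_i|\eta_i|\le L/50.$$
A prime *fits* an integer $\zeta$ if it divides $\zeta-\omega$ for some $\omega\in\Omega$. An assignment is *good* if, for every integer $\zeta$ with $2^{2L}<\zeta\le2^{H/10}$, at most half of the cells have a prime that fits $\zeta$.

**Lemma 5** (choice of primes). *There are at least $2^{H/2}$ good assignments.*

The proof is in Appendix B.

**Lemma 6** (rigidity). *Let $\sigma$ be valid, with slope $\zeta$, and suppose that*
$$\sigma(\mathsf y_{\mathbf P})<2^{-3L}\zeta.\tag{9}$$

*(i) For this $\sigma$, no assignment other than $\mathbf P$ satisfies (9).*

*(ii) If $\mathbf P$ is good and $\sigma$ is integral, then $\sigma(\mathsf y_{\mathbf P})\ge\kappa$ or $\zeta>2^{H/20}$.*

*Proof.* Put $\lambda:=\sigma(\mathsf y_{\mathbf P})\ge0$. By (9), $\zeta>0$. In every cell, Lemma 4(i) gives
$$|\zeta-PU|\le2^{L+5}\Lambda\lambda<2^{-L-3}\zeta.$$
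Hence $U\ge\zeta/(2P)\ge2^{-L-2}\zeta$, and so $|\zeta/U-P|<1/2$. Thus $P$ is the integer nearest to $\zeta/U$. By Lemma 4(iii), this proves (i).

For (ii), suppose that $\lambda<\kappa$ and $\zeta\le2^{H/20}$. If $\lambda>0$, then $\sigma\ge1$ on some tight graph. In that case $\lambda\ge1/\Lambda$, and (9) gives $\zeta>2^{2L}$. If $\lambda=0$, replace $\sigma$ by $2^{3L}\sigma$. In both cases we have a valid integral function with
$$\lambda<\kappa\le n,\qquad2^{2L}<\zeta\le2^{H/10}.$$

By Lemma 4(ii) and (4), the sum of $\sum_i|\eta_i|$ over all cells is less than $gL/100$. More than half of the cells therefore have $\sum_i|\eta_i|\le L/50$. By (7) and Lemma 4(i), their primes fit $\zeta$. This contradicts the assumption that $\mathbf P$ is good. ∎

## 7. Proof of the lower bound

By (4), there is a constant $\alpha>0$ such that $\alpha2^n\le H/50$ and $\alpha n2^n\le\kappa H/240$ for all large $n$. Let $Q$ be as in Theorem 1, and put
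$$\varepsilon_0:=2^{-H/40},\qquad\varepsilon_1:=2^{-H/30}.$$
Note that $\varepsilon_0\le2^{-3L}$.

Let $\mathbf P$ be good, let $\sigma$ be valid and integral with slope $\zeta$, and let $\varepsilon_1\le\varepsilon\le\varepsilon_0$. We claim that
$$\sigma(\mathsf y_{\mathbf P}-\varepsilon\mathsf d)<0\quad\Longrightarrow\quad\varepsilon\zeta\ge\kappa.\tag{10}$$
Indeed, the premise says that $\varepsilon\zeta>\sigma(\mathsf y_{\mathbf P})$, which implies (9). By Lemma 6(ii), either $\varepsilon\zeta>\kappa$ or $\varepsilon\zeta>2^{H/60}\ge\kappa$.

**A starting point in $Q$.** Since $\mathsf d$ is a zero-one vector, an inequality with coefficients of absolute value at most $2^{H/50}$ has slope at most $2^{n+H/50}<1/\varepsilon_0$. By (10), it holds at $\mathsf y_{\mathbf P}-\varepsilon_0\mathsf d$ for every good $\mathbf P$.

There are at most $2^{H/50}$ other inequalities defining $Q$. By Lemma 6(i), each of them cuts off $\mathsf y_{\mathbf P}-\varepsilon_0\mathsf d$ for at most one $\mathbf P$. Lemma 5 thus provides a good assignment for which this point lies in $Q$. Fix it and write $\mathsf y:=\mathsf y_{\mathbf P}$.

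**The effect of one round.** This step is the argument of [9, Lemma 3]. Assume that $\mathsf y-\varepsilon\mathsf d\in Q^{(\ell)}$ with $\varepsilon_1\le\varepsilon\le\varepsilon_0$, and put $\varepsilon':=(1-1/\kappa)\varepsilon$.

Let $\sigma$ be integral with $\sigma>-1$ on $Q^{(\ell)}$. It is valid, because $D_N\subseteq Q^{(\ell)}$ and the vertices of $D_N$ are integer points. If $\sigma(\mathsf y-\varepsilon\mathsf d)\ge0$, then $\sigma(\mathsf y-\varepsilon'\mathsf d)\ge0$ by convexity. Otherwise (10) gives
$$\sigma(\mathsf y-\varepsilon'\mathsf d)=\sigma(\mathsf y-\varepsilon\mathsf d)+\varepsilon\zeta/\kappa>-1+1=0.$$
Hence $\mathsf y-\varepsilon'\mathsf d\in Q^{(\ell+1)}$.

**Counting the rounds.** Since $\kappa\ge2$, every $\ell\le\kappa H/240$ satisfies
$$(1-1/\kappa)^\ell\varepsilon_0\ge2^{-2\ell/\kappa}\varepsilon_0\ge\varepsilon_1.$$
For all these $\ell$, induction shows that $Q^{(\ell)}$ contains $\mathsf y-(1-1/\kappa)^\ell\varepsilon_0\mathsf d$. By Lemma 2, this point is outside $D_N$. Theorem 1 follows. ∎

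## 8. Conclusion: limits of the results and open tasks

The clutter relaxation is $\Theta(n2^n)$ rounds away from the chordal graph polytope. No formulation covered by Theorem 1 improves on this by more than a constant factor.

The two thresholds in Theorem 1 cannot be raised much. The determinant estimate in Appendix C gives a complete description of $D_N$ with coefficients at most $2^{O(2^n\log n)}$. Moreover, $D_N$ has at most $2^{n^22^n}$ facets, since each is determined by fewer than $2^n$ vertices.

The lower bound is asymptotic and its constant is very small. It concerns formulations without additional variables, and it makes no claim about scores arising from typical data. One open task is to find the rank under a fixed clique size limit $k\ge3$, where Theorem 2 gives $O(n^{k+1})$. Another is to decide whether the bound $\binom n2$ on lift-and-project rounds has the right order.

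## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We first verify the following property.

> (∗) No top is a base, and each top contains exactly one base with one element fewer.

The bases are $\emptyset$, the set $V$, pairs $\{t,v\}$ containing no client, and the bases of type (c), which meet $A$ in a codeword. There are four kinds of tops.

- For a singleton top, (∗) is immediate.
- The top $V+e_0$ and its subsets with one element fewer have at least three elements and avoid $A$. The only such base is $V$.
- A top of type (c) meets $A$ in $X+e$. After deletion of at most one node other than $e$, the intersection with $A$ has at least three elements and is at distance one or two from $X$. It is not a codeword, so the resulting set is not a base.
- A top $\{t,v,f\}$ has at most two nodes in $A$, so it contains no base of type (c). No other base contains the client $f$.

For $T\subseteq N_0$, put $h(T):=2|T|+1$ if $T$ is a base, $h(T):=2|T|-1$ if $T$ is a top, and $h(T):=2|T|$ otherwise. For $t\notin S$, the difference $h(S+t)-h(S)$ is a non-negative integer. By (∗), it vanishes exactly when $(S,t)$ is a step.

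Let $\psi_0$ assign to each top the cost of its unique step, and let it vanish elsewhere. Put $\psi:=Mh+\psi_0$, where $M>3n\max|\psi_0|$. Along a step, $\psi$ increases by the cost of the step. Along any other pair $(S,t)$, it increases by at least $M-2\max|\psi_0|$.

For $W\subseteq N_0$, let $\nu(W)$ be the minimum of $\langle\psi,\mathsf m_G\rangle$ over the chordal graphs $G$ on $N_0$ in which $W$ is complete. By (1) and the choice of $M$, this minimum is attained by the optimal plans from $W$ whenever a plan from $W$ exists.

Consider the face $F$ of $D_N$ given by
$$\mathsf c(\{o,o'\})=0,\qquad\mathsf c(\{o,t\})=1\quad\text{for all }t\in N_0.\tag{A.1}$$
In a graph on this face, the neighbourhood $W$ of $o'$ is complete. Otherwise two non-adjacent nodes of $W$ would form a chordless four-cycle with $o$ and $o'$.

Define $a(T+o):=\psi(T)$ and $a(T+o'):=-\nu(T)$ for $T\subseteq N_0$, and let $a$ vanish elsewhere. Put $\varphi:=\langle a,\mathsf m\rangle$. At a vertex of $F$ that induces the graph $G$ on $N_0$, formula (1) gives
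$$\varphi=\langle\psi,\mathsf m_G\rangle-\nu(W)\ge0.$$
Tight graphs lie on $F$ and have $\varphi=0$. The slope of $\varphi$ is the difference between the costs of the two steps (b), namely $1$.

The point $\mathsf y-\varepsilon\mathsf d$ satisfies (A.1), because $\mathsf d$ vanishes on those coordinates. If it belonged to $D_N$, it would lie on $F$. But $\varphi(\mathsf y-\varepsilon\mathsf d)=-\varepsilon<0$. ∎

*Proof of Lemma 3.* The sequences described in the lemma are plans. We compare them with an arbitrary plan from $W$.

We claim that every base of type (c) used in that plan, with codeword $X'$ and part $Y'$ in $Z$, satisfies
$$Y'\subseteq Y,\qquad\text{and either }X'=X\text{ or }|X'|<|X|.\tag{A.2}$$
The base is complete when it is used, so it lies in $W$ or in an earlier top. In the first case, (A.2) is clear. In the second, that top has at least three nodes in $A$, so it is of type (c). If it meets $A$ in $X''+e$, with codeword $X''$, then $X'\subseteq X''+e$. The minimum distance of $\mathcal C$ forces $X'=X''$ or $|X'|<|X''|$. Now (A.2) follows by induction.

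Among the subsets of $Y$ in the range of $\pi_e$, the set $\pi_e(Y)$ uniquely maximizes $\sum_{z_i\in Y'}2^{-i}$. This is immediate unless $e$ is an $x$-register and $Y\ne\emptyset$. In that case a maximizer contains the first element $z_\mu$ of $Y$, which outweighs all later elements together. It must then omit $z_{\mu+1}$, and it keeps every other element of $Y$.

Hence the step of a register $e\in A\setminus X$ has $\rho(X',Y')\le\rho(X,\pi_e(Y))$, with equality only for the bases in the lemma. Any other choice costs at least $B2^{-r}=n+1$ more in the term $-B\rho$. The prices paid by a plan total between $0$ and $n$, so an optimal plan attains equality for every such register.

The remaining cost is the total price of the set $O'$ of registers whose bases contain $V$. Since $v\in W$, a register outside $W$ is adjacent to $v$ exactly when it belongs to $O'$. Nodes of $Z\cup K$ outside $W$ are never adjacent to $v$. Every client outside $W$ takes a step (d), so $O'\cup W$ meets its clause. The price of $O'$ is therefore at least that of $O$. ∎

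## Appendix B. Proof of Lemma 5

Put $k:=\lfloor L/50\rfloor$. Splitting into positive and negative parts shows that the number of $\eta\in\mathbb Z^L$ with $\sum_i|\eta_i|\le k$ is at most
$$\binom{2L+k}{k}\le\binom{3L}{k}\le(150\mathrm e)^{L/50}\le2^{9L/50}.$$
Since $\log(n\Lambda)=o(L)$, we have $|\Omega|\le2^{L/4}$ and $|\omega|\le2^{2L}$ for all $\omega\in\Omega$.

By the prime number theorem, $(2^L,2^{L+1})$ contains at least $2^L/L$ primes. Choose one of them uniformly and independently for each cell.

Fix an integer $\zeta$ with $2^{2L}<\zeta\le2^{H/10}$. Each $\zeta-\omega$ is a positive integer not exceeding $2^{gL}$, so it has at most $g$ prime divisors larger than $2^L$. A random prime thus fits $\zeta$ with probability at most
$$g\cdot2^{L/4}\cdot L2^{-L}\le2^{-L/2}.$$
The probability that this happens in more than $g/2$ cells is at most $2^g2^{-H/4}$.

A union bound over $\zeta$ shows that the assignment fails to be good with probability at most $2^{H/10+g-H/4}\le1/2$. The number of good assignments is therefore at least $\frac12(2^L/L)^g\ge2^{H/2}$. ∎

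## Appendix C. Proof of Theorem 2

Assume $s\ge1$, and use the coordinates $\mathsf m(T)$ for $T\in\mathcal K\cap\Upsilon$. By Lemma 1, $R:=R_N^{\mathcal K}$ has $\ell_1$-diameter at most $4n$, and its integer hull is $D_N^{\mathcal K}$.

This hull is full-dimensional, since it contains the origin and all unit vectors. By Cramer's rule and Hadamard's inequality, each of its facets has an integer outer normal $a$ with $\|a\|_\infty\le(4n)^s$. Fix such an $a$ and put $b:=\lceil s\log_4(4n)\rceil$. We show that its facet inequality holds after $O(ns)$ rounds.

**Approximating the normal.** Put $\theta:=a/4^b$. For $1\le t\le b$, choose an integer $q_t\in[4^t/2,\,2\cdot4^t]$ and a vector $a_t\in\mathbb Z^s$ that minimize
$$\epsilon_t:=\|q_t\theta-a_t\|_\infty.$$
Then $\epsilon_t\le1/2$. For $t=b$, take $q_b=4^b$ and $a_b=a$. Also put $a_0:=0$ and $q_0=\epsilon_0:=1/2$, so that $\|q_0\theta-a_0\|_\infty\le\epsilon_0$.

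For an integer $i\ge1$, let $I$ be the set of $t\ge1$ with $\epsilon_t>2^{-i}$. We claim that $|I|\le si$. Otherwise, two of the $2^{|I|}$ vectors $\sum_{t\in I'}4^t\theta$, for $I'\subseteq I$, fall modulo $\mathbb Z^s$ into the same half-open box of side $2^{-i}$. Their difference is $\pm q\theta$, where $q$ is an integer between $\frac23 4^t$ and $\frac43 4^t$, and $t\in I$ is the largest index on which the two subsets differ. This gives $\epsilon_t<2^{-i}$, a contradiction.

It follows that
$$\sum_{t=1}^b\epsilon_t\le s\sum_{i\ge1}(i+1)2^{-i}=3s.$$
Put $\Delta_t:=4n(\epsilon_t+16\epsilon_{t-1})$. Since $0<q_t/q_{t-1}\le16$,
$$4n\Big\|a_t-\frac{q_t}{q_{t-1}}a_{t-1}\Big\|_\infty\le\Delta_t\le34n,\qquad\sum_{t=1}^b\Delta_t=O(ns).\tag{C.1}$$

**Induction over faces.** List the two-element sets of $\mathcal K$ as $S_1,\dots,S_J$, where $J\le s$. A *face of level $j$* is obtained from $R$ by fixing $\mathsf c(S_i)$ to $0$ or $1$ for every $i>j$.

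Let $T(j,t)$ be the least $\ell$ such that, for every face $F$ of level $j$, the maximum of $a_t$ over $F^{(\ell)}$ equals its maximum over the integer points of $F$. The maximum over an empty set is $-\infty$. By Lemma 1(ii), $T(0,t)=0$.

We use two facts: closure commutes with passing to a face, and a polytope on which $0<\mathsf c(S_j)<1$ has empty closure. By induction, they show that a face of level $j$ without integer points disappears within $j$ rounds. Thus $T(j,0)\le j$.

For $j,t\ge1$, we claim that
$$T(j,t)\le\max\{T(j-1,t),\,T(j,t-1)\}+2\Delta_t+1.\tag{C.2}$$
Let $\ell$ be the maximum on the right, and let $F$ have level $j$. If $F$ has no integer point, then $F^{(\ell)}$ is empty.

Otherwise, let $\beta$ be the maximum of $a_t$ over the integer points of $F$. Some integer point $\mathsf m^\circ$ of $F$ maximizes $a_{t-1}$ over $F^{(\ell)}$. For $\mathsf m\in F^{(\ell)}$, (C.1) gives
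$$\langle a_t,\mathsf m-\mathsf m^\circ\rangle\le\Big\langle a_t-\frac{q_t}{q_{t-1}}a_{t-1},\ \mathsf m-\mathsf m^\circ\Big\rangle\le\Delta_t.$$
After one further round, $\langle a_t,\mathsf m\rangle\le\beta+\lfloor\Delta_t\rfloor$ holds.

Suppose now that $\langle a_t,\mathsf m\rangle\le\beta'$ holds on the current polytope for an integer $\beta'>\beta$. Since $\ell\ge T(j-1,t)$, all points attaining $\beta'$ satisfy $0<\mathsf c(S_j)<1$. They form a face, which disappears in one round. A second round gives $\langle a_t,\mathsf m\rangle\le\beta'-1$. Repeating this at most $\lfloor\Delta_t\rfloor$ times proves (C.2).

When (C.2) is unfolded, each value of $t$ is decreased at most once, and $j$ is decreased at most $J$ times. Hence
$$T(J,b)\le J+\sum_{t=1}^b(2\Delta_t+1)+J(68n+1)=O(ns+s\log n)=O(ns).$$
The only face of level $J$ is $R$, and $a_b=a$. The bound is uniform over the facets of $D_N^{\mathcal K}$, which proves the theorem. ∎

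## References

[1] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[2] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[3] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

[4] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.

[5] O. Goldreich, D. Ron, and M. Sudan. Chinese remaindering with errors. *IEEE Transactions on Information Theory*, 46:1330–1338, 2000.

[6] M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[7] D. E. Knuth. *The Art of Computer Programming*, volume 4A, § 7.2.1.1. Addison-Wesley, 2011.

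[8] V. I. Levenshtein. Binary codes capable of correcting deletions, insertions, and reversals. *Soviet Physics Doklady*, 10:707–710, 1966.

[9] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. arXiv:1204.4753, 2012.

[10] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[11] M. Studený and J. Cussens. Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, 88:259–281, 2017.

[12] M. Studený, J. Cussens, and V. Kratochvíl. Dual formulation of the chordal graph conjecture. In *Proceedings of Machine Learning Research 138: PGM 2020*, 2020.
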